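\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\md}[1]{\mathsf{#1}}

\begin{document}
\begin{frontmatter}

\title{Finite Abstractions Cannot Certify Optimality on an Open Set of Switched Stochastic Systems with Box-Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether finite-state abstractions can certify that a controller for a stochastic system is nearly optimal over an unbounded horizon. Dutreix, Huh and Coogan conjectured that their partition refinement procedure converges for continuous dynamics. We show that certification can be impossible for every partition, and that the failure survives perturbation of the model. In every dimension $n\geq 2$, we construct a switched affine system with five modes and rectangular labels. Its disturbance is supported on a box and has a density bounded above and away from zero, such as a truncated Gaussian. No policy can visit the target infinitely often and avoid the obstacles with positive probability. Nevertheless, every finite abstraction gives the upper bound $1$, even if it uses arbitrary Borel cells and exact sets of transition probabilities. For the reach-avoid property, the upper bound is again $1$, while the optimal probability is arbitrarily small for a small target. No semialgebraic or piecewise analytic supermartingale certificate proves a reach-avoid bound below $1$, and neither does any method whose bounds tolerate a uniform error in the dynamics. These statements persist under all $C^2$ perturbations of the dynamics that are small in the $C^1$ norm, including changes of the noise amplitude, and under small changes of the labeled regions. In particular, they hold on a nonempty open set of switched affine systems.
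\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller for a safety-critical stochastic system should come with two guarantees. The first is a lower bound on the probability that it completes its task. The second is an upper bound on what any controller could achieve. Without the second, a designer who obtains a low probability cannot tell whether to compute longer or to redesign the system. This paper concerns the second guarantee for tasks with an unbounded horizon, such as \emph{reach a target without ever touching an obstacle}.

The standard way to obtain both bounds is to partition the state space and to build a finite model with uncertain transition probabilities, such as a \textit{Bounded-parameter Markov Decision Process} (BMDP) \cite{givan,lahijanian}. Dutreix, Huh and Coogan \cite{dhc} developed this approach for $\omega$-regular properties. Their algorithm refines the partition until a \textit{suboptimality factor}, formed from the two bounds, drops below a threshold. They conjectured that it converges for continuous dynamics and adequate abstractions \cite[Section 4.3.3]{dhc}. Majumdar et al.\ \cite{mmss} gave a symbolic method for lower bounds and described the exact satisfaction probability as an open problem. A second family of methods replaces the partition by a barrier function or supermartingale, represented by a polynomial \cite{prajna} or a neural network \cite{zikelic}.

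Several convergence results are available. Over a bounded horizon, the abstraction error vanishes with the mesh for sufficiently regular transition densities \cite{aklp}. Gracia and Lahijanian \cite{gl} identify a condition for asymptotic optimality which set-valued abstractions satisfy and interval abstractions need not. Meng and Liu \cite{ml} obtain completeness relative to a more strongly perturbed system. Over an unbounded horizon, absorbing sets are known to obstruct error bounds \cite{tmka}, and particular examples show that continuous systems lack qualitative features of finite ones \cite{mms,nazeri}.

It is natural to hope that such difficulties are confined to degenerate models. For uncontrolled systems with bounded noise, stationary measures are generically stable \cite{zh}, and they are computable outside a countable set of noise amplitudes \cite{bgr}. For differential equations, robust safety implies the existence of a barrier certificate \cite{ratschan}. One may therefore expect that every smooth switched system with a nondegenerate disturbance is close to one whose optimal probability can be certified.

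We show that this expectation is false in every dimension $n\geq2$. We exhibit an open set of five-mode systems, centered at a switched affine system, whose disturbance has a density bounded above and away from zero on a box. Our contributions concern every system of this set and every initial state in a fixed region with nonempty interior:
\begin{itemize}
\item The optimal probability of visiting the target infinitely often while avoiding the obstacles is $0$. The optimal reach-avoid probability is less than $1$, and is arbitrarily small if the target is small (Theorem \ref{thm:true}).
\item Every finite abstraction gives the upper bound $1$ for both properties (Theorem \ref{thm:abs}). For the first property, the algorithm of \cite{dhc} therefore never terminates for any threshold below $1$, whichever cells it refines (Corollary \ref{cor:alg}). This disproves the conjecture, even when it is weakened to a dense set of smooth systems or to almost every switched affine system.
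\item No semialgebraic certificate, and no certificate made of finitely many analytic pieces, proves a reach-avoid bound below $1$ (Theorem \ref{thm:cert}). This covers feedforward networks of any size with ReLU, sigmoid or $\tanh$ activations.
\item Arbitrarily small uniform changes of the dynamics raise both optimal probabilities to $1$. Hence no upper bound below $1$ tolerates a uniform model error (Theorem \ref{thm:model}).
\end{itemize}
These results concern upper bounds. They do not affect the soundness of the methods above, nor do they assert that the synthesized controllers are poor. The aim of producing an open set of counterexamples goes back to Smale \cite{smale}. The invariant cones and bounded distortion estimates used below are standard tools of hyperbolic dynamics \cite{kh}, and it is well known that end components complicate upper bounds in finite models \cite{hm}. The new ingredient is the interaction between a corner of the noise support and a repelling fixed point.

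Section 2 collects preliminaries and Section 3 states the problem. Section 4 constructs the systems and bounds their optimal probabilities. Section 5 treats abstractions, and Section 6 treats certificates and approximate models. Section 7 works out a planar instance, and Section 8 concludes.

\section{Preliminaries}

For $x\in\R^n$, we write $|x|=\max_i|x_i|$ and $\Bx(r)=[-r,r]^n$. The vector of ones is $\one$, inequalities between vectors are componentwise, and $\vol$ is Lebesgue measure. Constants implicit in $\mathcal O(\cdot)$ depend only on $n$. We refer to \cite{bk} for Linear Temporal Logic and finite Markov chains. The following fact is a consequence of the contraction principle.

\begin{fact}\label{fact:inv}
Let $J$ be an invertible matrix and $f(x)=Jx+r(x)$, where $r:\R^n\to\R^n$ has Lipschitz constant $\lambda$. If $\lambda$ is small enough, then $f$ is a bi-Lipschitz homeomorphism of $\R^n$ and
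\[
|f^{-1}(y)-f^{-1}(y')-J^{-1}(y-y')|\leq C\lambda|y-y'|,
\]
where $C$ and the threshold for $\lambda$ depend only on $J$.
\end{fact}

\begin{definition}[Tame Function]
A Borel function $V:D\to\R$, with $D\subseteq\R^n$, is \emph{tame} if, for every bounded Borel set $\Omega\subseteq D$ and every $v\in\R$, there are $C,\gamma>0$ such that
\[
\vol\{x\in\Omega: v<V(x)<v+\tau\}\leq C\tau^{\gamma}\qquad\text{for all }\tau\in(0,1).
\]
\end{definition}

\begin{lemma}\label{lem:tame}
Every semialgebraic function is tame. So is every Borel function $V$ such that $V(x)\in\{f_1(x),\ldots,f_k(x)\}$ for all $x$, where $f_1,\ldots,f_k$ are real-analytic on $\R^n$.
\end{lemma}

The proof is in the Appendix. Continuity of $V$ is not required. The second class contains all piecewise polynomial functions with finitely many Borel pieces. It also contains the networks mentioned above, as is seen by enumerating the activation patterns of the ReLU units.

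\section{Problem Formulation}

We consider the switched system
\begin{equation}\label{eq:sys}
x[k+1]=\mathcal F_a(x[k],w[k]),
\end{equation}
where $x[k]\in D\subseteq\R^n$, the mode $a$ ranges over a finite set, $W=[-1,0]^n$, and each $\mathcal F_a:D\times W\to D$ is continuous. The position and size of the noise box can be absorbed into $\mathcal F_a$.

\begin{assumption}\label{as:noise}
The disturbances $w[k]$ are independent with a common density $\varphi$ on $W$, and $\kappa:=\sup_W\varphi/\inf_W\varphi$ is finite.
\end{assumption}

The assumption holds for uniform noise and, after rescaling, for the truncated Gaussian noise in the case study of \cite{dhc}. We write $T(\,\cdot\mid x,a)$ for the law of $\mathcal F_a(x,w)$. A \textit{policy} is a Borel map from finite paths to modes. Given disjoint Borel sets $G$ (the target) and $O$ (the obstacles), we study the properties
\[
\Psi_1=\neg O\ \mathsf U\ G,\qquad \Psi_2=\square\neg O\wedge\square\lozenge G .
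\]
The supremum over all policies of the probability of $\Psi$ from $x$ is denoted by $p^*_\Psi(x)$.

\begin{definition}[Finite Abstraction]\label{def:abs}
A \emph{finite abstraction} of \eqref{eq:sys} consists of:
\begin{itemize}
\item a partition $P$ of $D$ into finitely many nonempty Borel cells, each contained in $G$, in $O$, or in $D\setminus(G\cup O)$,
\item for each cell $Q$ and mode $a$, a set $\Gamma(Q,a)$ of probability vectors on $P$ which contains $\big(T(Q'\mid x,a)\big)_{Q'\in P}$ for every $x\in Q$.
\end{itemize}
\end{definition}

A BMDP abstraction is the case in which $\Gamma(Q,a)$ is described by intervals. The definition also admits the most precise choice, in which $\Gamma(Q,a)$ contains only the required vectors.

At each step of the abstraction, a policy picks a mode and an \textit{adversary} picks a vector of $\Gamma(Q,a)$. The upper bound $\widehat p_\Psi(Q)$ is the supremum of the probability of $\Psi$ from $Q$ over all policies and adversaries. Fixing the first mode to be $a$ gives $\widehat p_\Psi(Q,a)$, the upper bound which value iteration attaches to that mode. Suppose that a synthesized policy starts with mode $\mu(Q)$ and is guaranteed to achieve probability $\check p_\Psi(Q)$ from every point of $Q$. The \textit{suboptimality factor} of \cite{dhc} at the initial cell $Q$ is then
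\begin{equation}\label{eq:factor}
\epsilon_Q=\max_{a\neq\mu(Q)}\widehat p_\Psi(Q,a)-\check p_\Psi(Q).
\end{equation}
Algorithm 4 of \cite{dhc} stops only if every such factor is at most a threshold $\epsilon_{thr}$.

\begin{definition}[Certificate]
A \emph{certificate} is a Borel function $V:D\to[0,\infty)$ such that $V\geq1$ on $G$ and $\Ex\,V(\mathcal F_a(x,w))\leq V(x)$ for every $x\notin G\cup O$ and every mode $a$.
\end{definition}

Under any policy, the process $V(x[k])$ stopped on $G\cup O$ is a nonnegative supermartingale. Hence every certificate satisfies $p^*_{\Psi_1}\leq V$.\\

\textbf{Problem 1}: \textit{Can every smooth system \eqref{eq:sys} be turned, by an arbitrarily small $C^2$ change of its dynamics and a small change of its labels, into a system for which upper bounds arbitrarily close to $p^*_\Psi$ can be certified?}\\

We distinguish three ways of certifying a bound.\\

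\textbf{Subproblem 1.1}: \textit{Answer Problem 1 for finite abstractions.}\\

\textbf{Subproblem 1.2}: \textit{Answer Problem 1 for tame certificates.}\\

\textbf{Subproblem 1.3}: \textit{Answer Problem 1 for bounds that hold for all continuous dynamics within some positive uniform distance of the given ones.}\\

All three answers are negative for $n\geq2$, and a single construction accounts for them.

\section{AN OPEN SET OF FINITE MODE SYSTEMS}

The construction lets the controller wait for as long as it likes and then launch an attempt to reach the target. An attempt passes by a repelling fixed point and cannot be interrupted there. A risk-free route to the target starts arbitrarily close to the fixed point, so an abstraction allows the controller to step onto it. In the actual system, the attempt arrives spread over a wedge. We will show that any wedge which sends probability to the target sends proportional probability to an obstacle. The fixed point moves under a perturbation, and this whole configuration moves with it.

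\subsection{CONSTRUCTION}

Fix $n\geq2$. We use the linear coordinates and the norm
\[
\xi_i(x)=\frac{x_i+\sum_{j}x_j}{n+1},\qquad \|x\|=\max_i|\xi_i(x)|.
\]
Since $x_i=(n+1)\xi_i-\sum_j\xi_j$, we have $\|x\|\leq|x|\leq2n\|x\|$. Moreover,
\begin{equation}\label{eq:noisecone}
\xi_i(w)\leq-\|w\|/2\qquad\text{for all $i$ and all }w\leq0 .
\end{equation}
Define the matrices $A$ and $B$ by
\begin{gather*}
\xi_1(Ax)=2\xi_1(x),\qquad\xi_2(Ax)=4\xi_2(x),\qquad\xi_j(Ax)=3\xi_j(x)\quad(j\geq3),\\
\xi_1(Bx)=\frac{x_1}2+\frac{\sum_{j\geq2}x_j}{2(n-1)},\qquad\xi_j(Bx)=x_j-\xi_1(Bx)\quad(j\geq2).
\end{gather*}
As $\xi_1(Bx)$ is a convex combination of the $x_i$ with weights at least $1/(2n)$,
\begin{equation}\label{eq:B}
\|Bx\|\leq2|x|,\qquad \xi_1(Bx)\leq|x|,\qquad \xi_1(Bw)\leq-\frac{|w|}{2n}\quad\text{for }w\leq0 .
\end{equation}
The matrix $B$ is invertible, with
\begin{equation}\label{eq:Binv}
(B^{-1}y)_1=\xi_1(y)-\frac{\sum_{j\geq2}\xi_j(y)}{n-1},\qquad (B^{-1}y)_j=\xi_1(y)+\xi_j(y)\quad(j\geq2).
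\end{equation}

Let $m=100n$, $M=25nm$ and $\varepsilon=1/(80nM)$. For a large number $L$, put $e=L\one$, $h=3L\one$ and $z=h+4m\one$, and consider the cubes
\[
C_R=\Bx(3M),\qquad C_E=e+\Bx(3),\qquad C_H=h+\Bx(3M).
\]
The nominal system is $x[k+1]=f_a(x[k])+w[k]$ with the five affine modes below. Each mode is meant to be used in one cube.
\begin{center}
\begin{tabular}{lll}
\hline
Mode $a$ & Map $f_a(x)$ & Own cube\\
\hline
$\md{wait}$ & $z+\tfrac12\one+\varepsilon(x-z)$ & $C_H$\\
$\md{aim}$ & $e+\varepsilon(x-z)$ & $C_H$\\
$\md{turn}$ & $B(x-e)$ & $C_E$\\
$\md{expand}$ & $Ax$ & $C_R$\\
$\md{shift}$ & $x+h$ & $C_R$\\
\hline
\end{tabular}
\end{center}
The choice of $\varepsilon$ gives
\begin{equation}\label{eq:eps}
|\varepsilon(x-z)|\leq\frac1{20n}\qquad\text{for }x\in C_H .
\end{equation}
Finally, let $\mathcal B_G$ and $\mathcal B_O$ be the closed $\|\cdot\|$-balls of radius $1$ whose centers have $\xi$-coordinates $(24,-3,0,\ldots,0)$ and $(3,3,0,\ldots,0)$, respectively.

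\begin{definition}[Admissible System]\label{def:adm}
Let $\delta>0$. A system \eqref{eq:sys} with the five modes above and satisfying Assumption \ref{as:noise} is \emph{admissible} if the following hold.
\begin{itemize}
\item The domain $D$ is $\R^n$, or a closed cube containing all points within distance $2$ of $C_R\cup C_E\cup C_H$ and of the images of this set under the maps $f_a$.
\item On $C\times W$, for each of the three cubes $C$, every function $r_a(x,w)=\mathcal F_a(x,w)-f_a(x)-w$ is of class $C^2$ and satisfies
\[
|r_a(x,w)|\leq\delta,\qquad|r_a(x,w)-r_a(x',w')|\leq\delta\big(|x-x'|+|w-w'|\big).
\]
\item The target $G\subseteq\mathcal B_G$ has nonempty interior.
\item The obstacle set is $O=O_0\cup O_1$, where the Borel set $O_1\subseteq\mathcal B_O$ has positive volume and $O_0=D\setminus(R\cup E\cup H)$ for Borel sets satisfying
\begin{gather*}
\Bx(2M)\subseteq R\subseteq C_R,\qquad e+\Bx(2)\subseteq E\subseteq C_E,\\
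\Bx(2M)\setminus\Bx(2m)\subseteq H-h\subseteq\Bx(3M)\setminus\Bx(m).
\end{gather*}
\end{itemize}
\end{definition}

\emph{From now on, $L$ is sufficiently large and $\delta$ is sufficiently small, both depending only on $n$.} The proofs impose finitely many conditions on them. We denote by $\sigma$ the largest absolute value of a second partial derivative of the $r_a$ on the sets $C\times W$. It need not be small, and it is zero for affine systems. The dynamics outside the three cubes play no role. If $D$ is compact, they can be saturated at its boundary, as in \cite{dhc}.

We also need the sets
\begin{gather*}
R_0=\{y:\|y\|\leq25\},\qquad S=\{y:3m\leq|y|\leq M\},\\
H_0=\{x:3m-2\leq|x-h|\leq M+2\},\qquad H_1=z+\Bx(1/4).
\end{gather*}
Note that $\mathcal B_G\cup\mathcal B_O\subseteq R_0\subseteq\Bx(50n)$ and $H_1\subseteq H_0\subseteq\inte H$.

\begin{lemma}\label{lem:route}
In an admissible system, the following hold for every value of the disturbance.
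\begin{enumerate}
\item[(a)] A mode used in one of the two cubes other than its own leads to $O_0$. So does $\md{shift}$ used in $R_0$.
\item[(b)] For $x\in C_H$, we have $H_1\subseteq\mathcal F_{\md{wait}}(x,W)\subseteq H_0$ and $\mathcal F_{\md{aim}}(x,W)\subseteq\inte E$.
\item[(c)] Mode $\md{turn}$ maps $C_E$ into $R_0$. Mode $\md{expand}$ maps $\Bx(3m)$ into $\Bx(M)$ and $C_R$ into $R\cup O_0$. Mode $\md{shift}$ maps $S$ into $H_0$ and $C_R$ into $H\cup O_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A mode used in another cube leads to a point $Lc+\mathcal O(1)$, where $c$ is one of
\begin{gather*}
(3-3\varepsilon)\one,\quad(3-2\varepsilon)\one,\quad(1-3\varepsilon)\one,\quad(1-2\varepsilon)\one,\\
-B\one,\quad2B\one,\quad A\one,\quad3A\one,\quad4\one,\quad6\one .
\end{gather*}
Neither $A\one$ nor $B\one$ is a multiple of $\one$, so $c\notin\{0,\one,3\one\}$. For large $L$, the point therefore lies outside the three cubes. Mode $\md{shift}$ maps $R_0$ into $h+\Bx(m)\subseteq O_0$. This proves (a).

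Let $x\in C_H$ and $x'\in H_1$. By \eqref{eq:eps}, the map $w\mapsto x'-f_{\md{wait}}(x)-r_{\md{wait}}(x,w)$ is a contraction of $W$ into itself. Its fixed point shows that $x'\in\mathcal F_{\md{wait}}(x,W)$. The remaining inclusions follow from \eqref{eq:B}, \eqref{eq:eps}, $|Ay|\leq8n|y|$ and $|w+r_a|\leq1+\delta$.
\end{proof}

\subsection{INVARIANT CONES}

For each mode, restrict $r_a$ to the product of its own cube with $W$. Then extend it to $\R^n\times\R^n$ by composing with the coordinatewise projection onto this product. The two bounds of Definition \ref{def:adm} are preserved. Using these extensions, define
\begin{align*}
\Phi_x(w)&=f_{\md{aim}}(x)+w+r_{\md{aim}}(x,w),\\
\Theta_w(X)&=B(X-e)+w+r_{\md{turn}}(X,w),\\
\Lambda_w(y)&=Ay+w+r_{\md{expand}}(y,w),\\
\Xi(x)&=\Theta_0(\Phi_x(0)).
\end{align*}
The first three maps agree with the true dynamics in the respective cubes when $w\in W$. Fact \ref{fact:inv} applies to all four, with linear parts $I$, $B$, $A$ and $\varepsilon B$, and with $\lambda=\mathcal O(\delta)$. Consider the convex cones
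\begin{gather*}
K=\{y:|\xi_j(y)|\leq\xi_1(y)/2\ \ \forall j\neq1\},\qquad K^+=\{y:|\xi_j(y)|\leq3\xi_1(y)\ \ \forall j\neq1\},\\
K^\uparrow=\{y:|\xi_j(y)|\leq3\xi_2(y)\ \ \forall j\neq2\}.
\end{gather*}

\begin{lemma}\label{lem:cone}
Let $w\in W$, $x,y,y'\in\R^n$ and $d=\Lambda_w(y)-\Lambda_w(y')$.
\begin{enumerate}
\item[(a)] We have $\frac32\|y-y'\|\leq\|d\|\leq5\|y-y'\|$.
\item[(b)] If $d\in K$, then $y-y'\in K$. If $d\in\inte K^+$, then $y-y'\in\inte K^+$. If $y-y'\in K^\uparrow$, then $d\in K^\uparrow$.
\item[(c)] The vectors $\Lambda_0(y)-\Lambda_w(y)$ and $\Theta_0(y)-\Theta_w(y)$ lie in $K^+\cap K^\uparrow$ and satisfy $\xi_1\geq\|w\|/3$.
\item[(d)] The vector $d'=\Theta_0(\Phi_x(w))-\Xi(x)$ satisfies $\|d'\|\leq3|w|$ and $\xi_1(d')\leq-|w|/(3n)$.
\item[(e)] If $y\notin R_0$, then $\Lambda_w(y)\notin R_0$. If $|\xi_2(y)|\geq2$, then $|\xi_2(\Lambda_w(y))|\geq6$.
\end{enumerate}
\end{lemma}
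\begin{proof}
We have $d=A(y-y')+\mathcal O(\delta\|y-y'\|)$, which gives (a). The matrix $A^{-1}$ multiplies each ratio $|\xi_j|/\xi_1$, $j\neq1$, by at most $2/3$. The matrix $A$ multiplies each ratio $|\xi_j|/\xi_2$, $j\neq2$, by at most $3/4$. These margins absorb a relative error $\mathcal O(\delta)$, which gives (b).

Both vectors in (c) equal $-w+\mathcal O(\delta\|w\|)$. By \eqref{eq:noisecone}, all $\xi$-coordinates of $-w$ lie between $\|w\|/2$ and $\|w\|$, which gives (c). Part (d) follows from $d'=Bw+\mathcal O(\delta|w|)$ and \eqref{eq:B}. Part (e) follows from $\|\Lambda_w(y)-Ay\|\leq2$.
\end{proof}

By (a), the map $\Lambda_0$ has a unique fixed point $y^*$. It satisfies $\|y^*\|\leq\|Ay^*-y^*\|\leq\delta$. The point $x^*=\Xi^{-1}(y^*)$ equals $z+\mathcal O(\delta)$, so $x^*\in\inte H_1$.

\subsection{OPTIMAL PROBABILITIES}

The \textit{free run} from $x\in H$ is the random sequence
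\begin{equation}\label{eq:free}
X=\Phi_x(w_0),\qquad Y_0=\Theta_{w_1}(X),\qquad Y_k=\Lambda_{w_{k+1}}(Y_{k-1})\quad(k\geq1),
\end{equation}
where $w_0,w_1,\ldots$ are independent disturbances. Free runs from $X\in E$ and from $Y_0\in R$ are obtained by omitting the first steps. A free run agrees with the true system under the modes $\md{aim},\md{turn},\md{expand},\md{expand},\ldots$ until $Y_k$ leaves $C_R$.

Let $g(\cdot)$ and $b(\cdot)$ be the probabilities that some $Y_k$ lies in $G$ and in $O_1$, respectively, as functions of the starting point. On $\mathcal B_G\cup\mathcal B_O$ we have $2\leq|\xi_2|\leq4$. By Lemma \ref{lem:cone}(e), \emph{a free run therefore visits $G\cup O_1$ at most once}, and $g=b=0$ on $R\setminus R_0$.

The next lemma bounds the odds of an attempt, however carefully it is aimed.

\begin{lemma}\label{lem:odds}
There is a constant $c_n$, depending only on $n$, such that
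\[
g(x)\leq\beta\,b(x)\quad\text{for all }x\in H,\qquad\text{where }\ \beta=\kappa\exp(c_n\sigma)\frac{\vol(G)}{\vol(O_1)} .
\]
\end{lemma}
\begin{proof}
Fix $x\in H$, $k\geq0$ and $w_1,\ldots,w_{k+1}\in W$. Then \eqref{eq:free} defines a bi-Lipschitz homeomorphism $\Pi:w_0\mapsto Y_k$ of $\R^n$. The conditional density of $Y_k$ is
\[
\psi(y)=\frac{\varphi(\Pi^{-1}(y))}{|\det\mathrm D\Pi(\Pi^{-1}(y))|}
\]
almost everywhere on $\Pi(\inte W)$, and is zero elsewhere. We claim that
\begin{equation}\label{eq:density}
\psi(y)\leq\kappa\exp(c_n\sigma)\,\psi(y')\qquad\text{for all }y\in\mathcal B_G,\ y'\in\mathcal B_O .
\end{equation}
We may assume that $y\in\Pi(\inte W)$. Solving \eqref{eq:free} backward from $y_k=y$ gives $y_{k-1},\ldots,y_0$, $X$ and $w_0\in\inte W$. Solving it backward from $y'_k=y'$, with the same $w_1,\ldots,w_{k+1}$, gives $y'_{k-1},\ldots,y'_0$, $X'$ and $w'_0\in\R^n$. We first show that $w_0'\in\inte W$.

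We have $\xi_1(y-y')\geq19$ and $|\xi_j(y-y')|\leq8$ for $j\geq2$, so $y-y'\in K$. By Lemma \ref{lem:cone}(b), the vector $d=y_0-y'_0$ lies in $K$. By \eqref{eq:Binv}, every coordinate of $B^{-1}d$ is at least $\|d\|/2$. Since $w_0-w'_0=B^{-1}d+\mathcal O(\delta\|d\|)$, we obtain $w'_0\leq w_0<0$.

Next, $\xi_1(y'_{j-1})\geq(\xi_1(y'_j)-\delta)/2$ by \eqref{eq:noisecone}. Hence $\xi_1(y'_0)\geq-\delta$ and $\xi_1(B(X'-e))\geq-2\delta$. On the other hand, $X'=\Phi_x(w_0')$, so \eqref{eq:B} and \eqref{eq:eps} give
\[
\xi_1(B(X'-e))\leq\frac1{20n}-\frac{|w'_0|}{2n}+\delta .
\]
Thus $|w'_0|\leq1/10+6n\delta<1$, and $w'_0\in\inte W$.

We now compare the Jacobians. Both $X$ and $X'$ lie in $\inte E$, and all $y_j$ and $y'_j$ lie in $R_0$ by Lemma \ref{lem:cone}(e). Each factor of $\Pi$ is therefore of class $C^2$ near the points at which it is evaluated. On the relevant cube, the logarithm of the absolute value of its Jacobian determinant has Lipschitz constant $\mathcal O(\sigma)$. By Lemma \ref{lem:cone}(a), $\|y_j-y'_j\|\leq23\,(2/3)^{k-j}$. Consequently,
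\[
\left|\log\frac{|\det\mathrm D\Pi(w_0)|}{|\det\mathrm D\Pi(w'_0)|}\right|\leq\mathcal O(\sigma)\Big(|w_0-w'_0|+|X-X'|+\sum_{j<k}\|y_j-y'_j\|\Big)\leq c_n\sigma ,
\]
uniformly in $k$. Together with Assumption \ref{as:noise}, this proves \eqref{eq:density}.

Integrating \eqref{eq:density} over $G\times O_1$, and then over $w_1,\ldots,w_{k+1}$, gives $\Pr(Y_k\in G)\leq\beta\Pr(Y_k\in O_1)$. Since the run visits $G\cup O_1$ at most once, summing over $k$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:true}
In every admissible system,
\[
p^*_{\Psi_1}(x)\leq\frac{\beta}{1+\beta}\quad\text{for all }x\in H,\qquad\qquad p^*_{\Psi_2}(x)=0\quad\text{for all }x\in D .
\]
\end{theorem}
\begin{proof}
Let $v=\beta/(1+\beta)$. Define $V=0$ on $O_0$, $V=v$ on $H$, and
\[
V=g+v(1-g-b)\qquad\text{on }E\cup R .
\]
Then $0\leq V\leq1$, $V=1$ on $G$, and $V=v$ on $R\setminus R_0$. We check that $V$ is a certificate. By Lemma \ref{lem:route}(a), only the following cases need attention.
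\begin{itemize}
\item In $E$ under $\md{turn}$, and in $R_0\setminus(G\cup O_1)$ under $\md{expand}$, the defining inequality is an equality by the Markov property of the free run.
\item In $R\setminus R_0$ under $\md{expand}$ or $\md{shift}$, and in $H$ under $\md{wait}$, the next state lies in $(R\setminus R_0)\cup H\cup O_0$, where $V\leq v$.
\item In $H$ under $\md{aim}$, the expected next value is $v+(1-v)g(x)-v\,b(x)$. This is at most $v$ by Lemma \ref{lem:odds}.
\end{itemize}
Hence $p^*_{\Psi_1}\leq V$, which is the first claim.

Every successor of a point of $G$ lies in $O_0$ or is a point of $R$ with $g=0$. In both cases $V\leq v$ there. Thus, under any policy, the probability of visiting $G$ at least $k$ times before $O$ is at most $v^{k-1}$. Letting $k\to\infty$ proves the second claim.
\end{proof}

\section{UPPER BOUNDS FROM FINITE ABSTRACTIONS}

This section addresses Subproblem 1.1. We construct a compact set in which the controller can stay forever. We then show that the target can be reached by moves whose successors all lie arbitrarily close to this set.

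\subsection{SAFE COMPONENT CONSTRUCTION}

Consider the closed sets
\[
N=\{y:\xi_2(\Lambda_0^k(y))\leq1\ \text{ for all }k\geq0\},\qquad N'=\{y:y-y^*\notin\inte K^+\}.
\]
Fix $q\in\inte G$, and let $q_k=\Lambda_0^{-k}(q)$ and $x_k=\Xi^{-1}(q_k)$. By Lemma \ref{lem:cone}(a),
\begin{equation}\label{eq:qk}
\|q_k-y^*\|=\mathcal O\big((2/3)^k\big),\qquad x_k\to x^* .
\end{equation}
All $q_k$ lie in $R_0$ by Lemma \ref{lem:cone}(e). These points form the risk-free route.

\begin{lemma}\label{lem:N}
The following hold for all $w\in W$.
\begin{enumerate}
\item[(a)] $N-K^\uparrow\subseteq N$, and $N'$ contains every $y$ with $\xi_1(y-y^*)\leq0$.
\item[(b)] Each of $N$ and $N'$ is disjoint from $\mathcal B_O$ and is mapped into itself by $\Lambda_w$. If it contains $\Theta_0(X)$, then it contains $\Theta_w(X)$.
\item[(c)] $y^*\in N$, and $\Lambda_0^{-k}(\mathcal B_G)\subseteq N$ for all $k\geq0$.
\end{enumerate}
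\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:cone}(b), since $\xi_2\geq0$ on $K^\uparrow$ and $\xi_1>0$ on $\inte K^+$.

On $\mathcal B_O$ we have $\xi_1\geq2$, $\xi_2\geq2$ and $|\xi_j|\leq4$ for all $j$. This gives the disjointness in (b). The map $\Lambda_0$ preserves $N$ by definition, and it preserves $N'$ by Lemma \ref{lem:cone}(b). We have $N-K^\uparrow\subseteq N$, and $N'-K^+\subseteq N'$ because $K^+$ is a convex cone. The rest of (b) now follows from Lemma \ref{lem:cone}(c).

For (c), use $|\xi_2(\Lambda_0(y))-4\xi_2(y)|\leq\delta$. The forward iterates of a point of $\mathcal B_G$ have $\xi_2\leq-2$, and its backward iterates have $\xi_2\leq\delta$. Finally, $\xi_2(y^*)\leq\delta$.
\end{proof}

\begin{definition}[Safe Pair]
For $U\subseteq D$, a pair $(x,a)$ is \emph{$U$-safe} if $\mathcal F_a(x,W)\subseteq U$. A finite path of \eqref{eq:sys}, with disturbances in $W$, is \emph{$U$-safe} if all the pairs it uses are $U$-safe.
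\end{definition}

Define
\[
Z=H_0\ \cup\ \Phi_{x^*}(W)\ \cup\ \big((N\cup N')\cap\Bx(3m)\big)\ \cup\ S .
\]
By Definition \ref{def:adm} and Lemmas \ref{lem:route} and \ref{lem:N}, the set $Z$ is compact and disjoint from the closure of $O$.

\begin{lemma}\label{lem:Z}
The pairs $(x^*,\md{wait})$ and $(x^*,\md{aim})$ are $Z$-safe. Moreover, for every open set $U\supseteq Z$ and every point of $Z$, there is a $U$-safe path of positive length from that point to $q$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:route} and \ref{lem:N}(b), the following are $Z$-safe: $\md{wait}$ on $H_0$, $\md{shift}$ on $S$, and $\md{expand}$ on $(N\cup N')\cap\Bx(3m)$. Mode $\md{aim}$ is $Z$-safe at $x^*$ by definition. If $X\in\Phi_{x^*}(W)$, then $\xi_1(\Theta_0(X)-y^*)\leq0$ by Lemma \ref{lem:cone}(d). Lemma \ref{lem:N} then gives $\Theta_w(X)\in N'\cap R_0$ for all $w\in W$. So $\md{turn}$ is $Z$-safe on $\Phi_{x^*}(W)$.

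The maps $\Lambda_0$ and $\Lambda_{-\one}$ have different fixed points. By Lemma \ref{lem:cone}(a), the iterates of any point under at least one of them leave $\Bx(3m)$. For a starting point in $\Bx(3m)$, they do so through $S$. Hence every point of $Z$ is joined to $H_0$ by a $Z$-safe path.

For large $k$ we have $x_k\in H_1$, so mode $\md{wait}$ can lead from any point of $H_0$ to $x_k$. With zero disturbance, the modes $\md{aim},\md{turn},\md{expand},\ldots,\md{expand}$ then produce the path
\[
x_k,\quad\Phi_{x_k}(0),\quad q_k,\quad q_{k-1},\quad\ldots,\quad q_0=q .
\]
Its $\md{expand}$ steps are $Z$-safe by Lemma \ref{lem:N}(c). Its first two pairs converge, as $k\to\infty$, to the $Z$-safe pairs $(x^*,\md{aim})$ and $(\Phi_{x^*}(0),\md{turn})$. Since $W$ is compact, they are $U$-safe for large $k$.
\end{proof}

\subsection{STATE SPACE REFINEMENT}

\begin{theorem}\label{thm:abs}
For every admissible system and every finite abstraction of it,
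\[
\widehat p_{\Psi_1}(Q)=\widehat p_{\Psi_2}(Q)=1\qquad\text{for every cell $Q$ that meets $H_0$.}
\]
This probability is attained by a memoryless policy and a memoryless adversary that selects only exact transition vectors of the system.
\end{theorem}
\begin{proof}
Let $\mathcal T$ be the set of cells whose closure meets $Z$. No cell of $\mathcal T$ is contained in $O$. Let $U$ be the complement in $D$ of the union of the closures of all other cells. As the partition is finite, $U$ is an open neighborhood of $Z$ in $D$, and it is covered by the cells of $\mathcal T$.

For $Q\in\mathcal T$, draw an edge from $Q$ to $Q'$ if $T(Q'\mid x,a)>0$ for some $U$-safe pair $(x,a)$ with $x\in Q$. All edges end in $\mathcal T$. We claim that every $Q\in\mathcal T$ is joined to a cell contained in $G$ by a nonempty sequence of edges.

Choose a point of $Z$ in the closure of $Q$, and take the path given by Lemma \ref{lem:Z}. Being $U$-safe and ending in $\inte G$ are open conditions on the initial state and the disturbances. Hence, from some $x\in Q$, the same sequence of modes produces a $U$-safe path to $G$ with positive probability. There are finitely many sequences of cells of this length, so one of them is followed by such a path with positive probability. Each of its steps is then an edge, which proves the claim.

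For each $Q\in\mathcal T$, choose a shortest such sequence of edges and a pair $(x_Q,a_Q)$ that gives its first edge. Let the policy play $a_Q$ in $Q$, and let the adversary select $\big(T(Q'\mid x_Q,a_Q)\big)_{Q'}$. The resulting finite Markov chain stays in $\mathcal T$, and a target cell is reachable from each of its states. Every bottom strongly connected component therefore contains a target cell. Thus $\Psi_2$, and with it $\Psi_1$, holds almost surely from every cell of $\mathcal T$. Every cell that meets $H_0$ belongs to $\mathcal T$.
\end{proof}

\begin{corollary}\label{cor:alg}
In every finite abstraction of an admissible system, the cell $Q^*$ containing $x^*$ has suboptimality factor $\epsilon_{Q^*}=1$ for $\Psi_2$ and $\epsilon_{Q^*}\geq1/(1+\beta)$ for $\Psi_1$. No refinement procedure that stops on the criterion $\max_Q\epsilon_Q\leq\epsilon_{thr}$ terminates for a smaller threshold.
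\end{corollary}
\begin{proof}
The preceding proof shows that $\widehat p_\Psi(Q,a)=1$ whenever $Q\in\mathcal T$ and $(x,a)$ is $U$-safe for some $x\in Q$. By Lemma \ref{lem:Z}, this applies to two different modes at $Q^*$. The maximum in \eqref{eq:factor} is therefore $1$, whichever mode the policy selects. On the other hand, $\check p_\Psi(Q^*)\leq p^*_\Psi(x^*)$, which is bounded in Theorem \ref{thm:true}.
\end{proof}

The removal of suboptimal modes in \cite{dhc} does not change this conclusion. The set $U$ can only shrink under refinement. Hence each mode used above also had upper bound $1$ at every coarser cell, and could not have been declared suboptimal.

\section{UPPER BOUNDS FROM CERTIFICATES AND APPROXIMATE MODELS}

\subsection{TAME CERTIFICATES}

We turn to Subproblem 1.2. The key fact is that the risk of an attempt aimed close to $y^*$ vanishes faster than any power of the distance.

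\begin{lemma}\label{lem:flat}
In every admissible system, the following hold.
\begin{enumerate}
\item[(a)] The free run from any $X\in E$ reaches $S$ almost surely, and its points $Y_k$ stay in $\Bx(3m)$ until then.
\item[(b)] For each integer $\ell\geq1$, there is $C_\ell$ such that $b(x)\leq C_\ell\|\Xi(x)-y^*\|^\ell$ for all $x\in H$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on $w_2,w_3,\ldots$. By Lemma \ref{lem:cone}(a), the values of $w_1$ for which $Y_k\in\Bx(3m)$ form a set of diameter $\mathcal O((2/3)^k)$. So the run leaves $\Bx(3m)$ almost surely, and it does so through $S$ by Lemma \ref{lem:route}(c).

(b) Let $t=\|\Xi(x)-y^*\|$. We may assume that $3^\ell t<1$. Suppose that $Y_k\in O_1$. By Lemma \ref{lem:N}(b), $Y_j-y^*\in\inte K^+$ for all $j\leq k$. So $u_j:=\xi_1(Y_j-y^*)$ is positive and $\|Y_j-y^*\|\leq3u_j$. It follows that
\[
\xi_1(\Lambda_0(Y_j)-y^*)\leq(2+\mathcal O(\delta))u_j\leq3u_j .
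\]
Parts (c) and (d) of Lemma \ref{lem:cone} now give
\[
0<u_0\leq t-\|w_1\|/3,\qquad0<u_{j}\leq3u_{j-1}-\|w_{j+1}\|/3\quad(1\leq j\leq k).
\]
Hence $u_j\leq3^jt$ and $\|w_{j+1}\|\leq3^{j+1}t$ for $j\leq k$. As $u_k\geq1$, we must have $k>\ell$. Thus reaching $O_1$ requires $\|w_j\|\leq3^\ell t$ for $j=1,\ldots,\ell$. Since $\varphi$ is bounded, this event has probability at most $C_\ell t^{n\ell}\leq C_\ell t^\ell$.
\end{proof}

\begin{theorem}\label{thm:cert}
For every admissible system, every tame certificate satisfies $V\geq1$ on $H_0$.
\end{theorem}
\begin{proof}
The function $\min(V,1)$ is again a tame certificate, so we assume $V\leq1$. Suppose that $v:=\inf_{H_0}V<1$. Below, $c,c'$ and $C$ are positive constants that do not depend on $k$.

\emph{Step 1: $V=v$ almost everywhere on $H_1$.} By Lemma \ref{lem:route}(b) and Assumption \ref{as:noise}, for $x\in H_0$ the law $T(\,\cdot\mid x,\md{wait})$ is carried by $H_0$ and has density at least $c$ on $H_1$. Therefore
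\[
V(x)\geq v+c\int_{H_1}(V-v).
\]
Taking the infimum over $x\in H_0$ shows that the integral vanishes.

\emph{Step 2: a lower bound on $E$.} Mode $\md{shift}$ shows that $V\geq v$ on $S$. Start the free run at $X\in E$ and stop it on $G\cup O_1\cup S$. It stops almost surely by Lemma \ref{lem:flat}(a), and it cannot reach $G\cup O_1$ after $S$. Optional stopping gives
\begin{equation}\label{eq:lower}
V(X)-v\geq(1-v)\,g(X)-v\,b(X)\qquad\text{for }X\in E .
\end{equation}

\emph{Step 3: choice of an attempt.} Let $\rho>0$ be such that the open $\|\cdot\|$-ball of radius $\rho$ about $q$ lies in $G$. Let $J_k$ be the open ball of radius $\rho5^{-k}$ about $q_k$. Then $\Lambda_0^k(J_k)\subseteq\inte G$ by Lemma \ref{lem:cone}(a). Suppose that $X\in E$ and $\Theta_0(X)\in J_k$. Then $g(X)>0$, since small disturbances lead to $G$, and $b(X)=0$ by Lemma \ref{lem:N}. So $V(X)>v$ by \eqref{eq:lower}.

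For large $k$ we have $x_k\in\inte H_1$. By Step 1, we can then choose $x\in H_1$ with
\[
V(x)=v\qquad\text{and}\qquad\|\Xi(x)-q_k\|<\rho5^{-k}/2 .
\]
Let $X=\Phi_x(w_0)$. By Lemma \ref{lem:cone}(d), $\Theta_0(X)\in J_k$ whenever $|w_0|\leq\rho5^{-k}/6$. Hence $\Pr(V(X)>v)\geq c\,5^{-nk}$.

\emph{Step 4: the gain exceeds the loss.} The density of $X$ is bounded uniformly in $x$. Tameness therefore gives $\gamma>0$ such that $\Pr(v<V(X)<v+\tau)\leq C\tau^\gamma$ for $\tau\in(0,1)$. Choosing $\tau$ with $C\tau^\gamma=c\,5^{-nk}/2$ yields
\[
\Ex\,(V(X)-v)_+\geq c'\,5^{-nk(1+1/\gamma)} .
\]
By \eqref{eq:lower}, Lemma \ref{lem:flat}(b) and \eqref{eq:qk}, for each $\ell$ there is $C'_\ell$ such that
\[
\Ex\,(v-V(X))_+\leq\Ex\,b(X)=b(x)\leq C'_\ell\,(2/3)^{k\ell}.
\]
Fix $\ell$ with $(2/3)^\ell<5^{-n(1+1/\gamma)}$. For large $k$, we obtain $\Ex\,V(X)>v=V(x)$. This contradicts the certificate inequality for the mode $\md{aim}$.
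\end{proof}

Tameness cannot be dropped, since the proof of Theorem \ref{thm:true} exhibits a certificate with $V<1$ on $H_0$.

\subsection{APPROXIMATE MODELS}

Subproblem 1.3 arises when the dynamics are known only up to a uniform error, as is the case for a model fitted to data.

\begin{theorem}\label{thm:model}
For every admissible system and every $\eta>0$, there are continuous maps $\widetilde{\mathcal F}_a$ with $\sup|\widetilde{\mathcal F}_a-\mathcal F_a|\leq\eta$ and the following property. With the same disturbance and the same labels, some policy satisfies $\Psi_1$ and $\Psi_2$ almost surely from every point of $H_0$.
\end{theorem}
\begin{proof}
Take $k$ large and put $\rho=\|q_k-y^*\|>0$. Let $y^\circ$ be obtained from $y^*$ by subtracting $2\rho$ from the coordinate $\xi_2$. Both $y^*-y^\circ$ and $q_k-y^\circ$ lie in $K^\uparrow$. By Lemma \ref{lem:N}, the broken line from $y^*$ through $y^\circ$ to $q_k$ lies in $N$. Parametrize it by $\zeta:[0,1]\to N$, with $\zeta(0)=y^*$ and $\zeta(1)=q_k$. Writing $s=\|y-y^*\|/\rho$, define the continuous map
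\[
\theta(y)=\begin{cases}q_k,&s\leq1,\\ \zeta(2-s),&1\leq s\leq2,\\ y^*+(s-2)(y-y^*),&2\leq s\leq3,\\ y,&s\geq3 .\end{cases}
\]
We change only the mode $\md{turn}$, by setting
\[
\widetilde{\mathcal F}_{\md{turn}}(X,w)=\mathcal F_{\md{turn}}\big(\Theta_0^{-1}(\theta(\Theta_0(X))),\,w\big).
\]
This is a change of size $\mathcal O(\rho)$, confined to a small neighborhood of $\Phi_{x^*}(0)\in\inte E$. It is at most $\eta$ for large $k$.

Let $x$ belong to the nonempty open set $H_2=\{x\in\inte H_1:\|\Xi(x)-y^*\|<\rho/(9n)\}$, and let $y=\Theta_0(\Phi_x(w_0))$. If $s\leq2$, then $\theta(y)\in N$. If $s\geq2$, Lemma \ref{lem:cone}(d) gives first $|w_0|\geq\rho/3$ and then $\xi_1(y-y^*)\leq0$, so that $\theta(y)\in N'$. By Lemma \ref{lem:N}(b), an attempt from $x$ in the modified system never reaches $O_1$. If $|w_0|\leq\rho/6$, then $\theta(y)=q_k$. So the attempt reaches $G$ with a positive probability that is bounded below independently of $x\in H_2$.

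Consider the policy that waits until the state is in $H_2$, plays $\md{aim}$ and $\md{turn}$, plays $\md{expand}$ until the state is in $S$, plays $\md{shift}$, and starts again. It never meets $O$. Each round ends almost surely by Lemmas \ref{lem:route}(b) and \ref{lem:flat}(a). Hence $G$ is visited infinitely often with probability $1$.
\end{proof}

We can now answer Problem 1.

\begin{corollary}\label{cor:open}
Let $n\geq2$ and $\alpha>0$, and let the noise density satisfy Assumption \ref{as:noise}. There is a switched affine system with five modes, additive noise and labeled regions that are finite unions of boxes, for which the following hold:
\begin{itemize}
\item $p^*_{\Psi_1}\leq\alpha$ and $p^*_{\Psi_2}=0$ on $H_0$,
\item at no point of $H_0$ is a bound below $1$ given by a finite abstraction, by a tame certificate, or by a method that tolerates a positive uniform error in the dynamics.
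\end{itemize}
Both statements persist under all sufficiently small $C^2$ perturbations of the maps $\mathcal F_a$ on the three cubes, together with all sufficiently small changes of the boxes that define the labels. In particular, they hold on a nonempty open set of coefficients $(A_a,b_a,C_a)$ of the affine systems $\mathcal F_a(x,w)=A_ax+b_a+C_aw$ on $\R^n$.
\end{corollary}
\begin{proof}
Take the nominal dynamics and
\[
R=\Bx(\tfrac52M),\qquad E=e+\Bx(\tfrac52),\qquad H=h+\big(\Bx(\tfrac52M)\setminus\Bx(\tfrac32m)\big).
\]
Let $O_1$ and $G$ be cubes in the interiors of $\mathcal B_O$ and $\mathcal B_G$, with $G$ so small that $\kappa\exp(c_n)\vol(G)/\vol(O_1)<\alpha$. Small perturbations are admissible, have $\sigma\leq1$, and preserve this inequality. Apply Theorems \ref{thm:true} to \ref{thm:model}.
\end{proof}

\section{CASE STUDY}

\subsection{A PLANAR INSTANCE}

For $n=2$, the matrices of the construction are
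\[
A=\frac13\begin{bmatrix}4&-4\\4&14\end{bmatrix},\qquad B=\frac12\begin{bmatrix}3&1\\-3&1\end{bmatrix}.
\]
Take the nominal dynamics with
\[
O_1=[2,4]^2,\qquad G=[50.9,51.1]\times[-30.1,-29.9].
\]
Let each noise component follow the truncated Gaussian law of the case study in \cite{dhc}, rescaled to $[-1,0]$. Then $\kappa=\exp(0.1)$ and $\sigma=0$, so $\beta=\exp(0.1)/100$. By Theorem \ref{thm:true}, no policy achieves a reach-avoid probability above $0.011$ from $H$. By Theorem \ref{thm:abs}, every BMDP abstraction reports the upper bound $1$ on $H_0$.

The geometry is easiest to see in the coordinates $(\xi_1,\xi_2)$. The fixed point is the origin, and the mode $\md{expand}$ can lead to $O_1$ only from the open positive quadrant. The route to the center of the target consists of the points $(24\cdot2^{-k},-3\cdot4^{-k})$. They approach the origin just below this quadrant and are therefore safe. The matrix $B$ turns the corner of the noise box into a translate of the wedge $\{\xi_1\leq-|\xi_2|\}$, whose apex the controller selects by waiting. The wedge with apex at the origin is safe. A wedge that contains a point of the route also enters the quadrant. When the overlap is small, it lies entirely in cells that touch the safe set, and the abstraction can ignore the risk.

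\subsection{DISCUSSION}

The obstruction needs no coincidence between labeled regions, since $G$ and $O_1$ are far apart and can be moved independently. It needs no special noise amplitude either. It relies on an expanding fixed point, on strict cone inclusions, and on a corner of the noise support. The first two are open conditions. The third is present whenever the noise components are independent and supported on bounded intervals.

The unbounded horizon is essential, because the abstraction succeeds by repeating an attempt whose success probability tends to zero with the mesh. There is thus no conflict with convergence results for bounded horizons. Theorem \ref{thm:model} is also consistent with the robust completeness of \cite{ml}, which compares an abstraction with a perturbed system. It shows that passing to a uniformly perturbed system can change the answer from $0$ to $1$ throughout a $C^2$-open set.

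\section{CONCLUSION}

We constructed, in every dimension $n\geq2$, an open set of smooth switched systems with box-bounded noise on which near-optimality cannot be certified by finite abstractions, by tame certificates, or by methods that tolerate a uniform model error. The convergence conjecture of \cite{dhc} is therefore false. It cannot be restored by a better refinement rule, by tighter transition bounds, or by a genericity assumption in the $C^2$ topology.

Our proof does not cover scalar systems or noise supports with a smooth boundary, and we do not know whether an open set of counterexamples exists in those settings. The true bound was obtained in Lemma \ref{lem:odds} by comparing the densities with which trajectories arrive at two regions. Automating such comparisons may lead to methods that succeed on these systems.

\appendix
\section{Proof of Lemma \ref{lem:tame}}

We first recall a classical estimate. If $f$ is real-analytic on $\R^n$ and not identically zero, and $\Omega$ is bounded, then there are $C,\gamma>0$ such that
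\begin{equation}\label{eq:sublevel}
\vol\{x\in\Omega:|f(x)|<\tau\}\leq C\tau^\gamma\qquad\text{for all }\tau>0 .
\end{equation}
Indeed, the Weierstrass preparation theorem applies near any zero of $f$, after a linear change of coordinates. It expresses $f$ as a nonvanishing function times a monic polynomial of some degree $d$ in the last variable. The real points at which such a polynomial has modulus less than $\tau$ form a set of length at most $2d\tau^{1/d}$. Fubini's theorem and a finite cover of the closure of $\Omega$ give \eqref{eq:sublevel}.

If $V(x)\in\{f_1(x),\ldots,f_k(x)\}$ for all $x$, apply \eqref{eq:sublevel} to those functions $f_i-v$ that are not identically zero. The others do not contribute to the set $\{v<V<v+\tau\}$.

If $V$ is semialgebraic, the graph of $V-v$ is a semialgebraic set with empty interior. It is therefore contained in the zero set of a nonzero polynomial. Write this polynomial as $t^jp(x,t)$, where $p(\cdot,0)$ is not identically zero. If $x\in\Omega$ and $0<V(x)-v<\tau<1$, then $p(x,V(x)-v)=0$. Hence $|p(x,0)|<C'\tau$ for a constant $C'$ depending only on $p$ and $\Omega$. Applying \eqref{eq:sublevel} to $p(\cdot,0)$ completes the proof. \qed

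\end{document}
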